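# Finitely Many Tasks Buy Fewer Moments: Sharp Minimax Limits for Pass@k Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

With $b$ attempts on each of infinitely many tasks, the worst-case ambiguity of pass@k is $D_{b,k}$, twice the error of the best degree-$b$ approximation to $x^k$. We determine what replaces this quantity when there are only $M$ tasks. Let $d\le b$ be the largest integer with $(1+d/b)^{b+d}(1-d/b)^{b-d}\le M$. As $k/b\to\infty$, uniformly in $M$ and $b$, the shortest honest confidence interval has width $(1+o(1))D_{d,k}$, and the minimax absolute error is asymptotically half of that. For every $M\ge1$ and $k>b$, both quantities have order $M^{-1/2}+\Xi D_{d,k}$, where the explicit factor $\Xi$ is of order one except near $k=2b$. Earlier finite-task bounds left a constant-factor gap in the exponent. The proofs use an exact formula for the second moment of a count score as an integral over a sphere.

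## 1 Introduction

Language models solve more tasks when they are given more attempts (Brown et al., 2024), and evaluators forecast pass@k from far fewer than $k$ attempts per task (Kazdan et al., 2025). Dewasurendra (2026) found the limit of such forecasts when the law of the success count is known exactly. Two task populations with the same count law can differ in pass@k by as much as

$$D_{b,k}=2\inf_{q\in\mathcal P_b}\|x^k-q(x)\|_{\infty,[0,1]},$$

and no more. Here $\mathcal P_b$ is the set of real polynomials of degree at most $b$.

A benchmark has finitely many tasks, and its uncertainty can be much larger than $D_{b,k}$. The best general bounds we know for the minimax error $R$ with $M\ge2$ tasks are those of Zhang, Wen, and Chen (2026):

$$c\exp\Big(-\frac{C\min\{b^2,b\log M\}}{k}\Big)\le R\le 6\exp\Big(-\frac{\min\{b^2,b\log M\}}{64k}\Big).\tag{1}$$

These bounds settle when consistent estimation is possible. The ratio of the two sides is unbounded, so they leave the rate open.

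We find the rate for all $M,b,k$, and the exact constant at distant horizons. Both are governed by an *effective number of moments*,

$$d=\max\{n\in\{0,\dots,b\}:\Gamma_b(n)\le M\},\qquad \Gamma_b(y)=\Big(1+\frac yb\Big)^{b+y}\Big(1-\frac yb\Big)^{b-y},\tag{2}$$

with $0^0=1$. It is asymptotic to $\sqrt{b\log M}$ when $1\ll\log M\ll b$, and it reaches $b$ only at $M=4^b$.

The contributions are as follows.

- We determine the minimax error and the shortest honest interval width up to constant factors, with no logarithmic gap and no restriction on $M$ or on $k>b$.
- We extend the diameter theorem to finitely many tasks with its constant. As $k/b\to\infty$, it holds with $d$ in place of $b$.
- We locate the end of the $M^{-1/2}$ regime. It moves from $k=2b$ to $k\approx1.562\,b$ as $M$ grows to $4^b$.

## 2 Model and Effective Moments

**Observation model.** Let $M\ge1$ and $1\le b<k$ be integers. The probabilities $P_1,\dots,P_M$ are iid from an arbitrary law $F$ on $[0,1]$. We observe conditionally independent counts $S_i\sim\mathrm{Binomial}(b,P_i)$. The target is $\theta_k(F)=1-\int f\,dF$, where $f(p)=(1-p)^k$. Define

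$$R=\inf_{\hat\theta}\sup_F\mathbb E_F|\hat\theta-\theta_k(F)|.$$

For $0<\alpha<1/2$, let $W_\alpha$ be the infimum of all $w$ such that some interval, always of length at most $w$, covers $\theta_k(F)$ with probability at least $1-\alpha$ under every $F$.

**Notation.** The symbols $\lesssim$ and $\asymp$ hide universal constants, which may depend on $\alpha$ only in statements about $W_\alpha$. Norms of functions are uniform norms on $[0,1]$. Put $E_{n,k}=D_{n,k}/2$ and $T_{n,k}=\Pr(|H-k|>n)$ for $H\sim\mathrm{Binomial}(2k,1/2)$. The theorem of Newman and Rivlin (1976), transferred to $[0,1]$ as in Dewasurendra (2026), states that

$$T_{n,k}/(4e)\le E_{n,k}\le T_{n,k},\qquad 0\le n<k.\tag{3}$$

For $0\le y\le b$, set

$$L_y=1+\frac{y^2}b,\qquad \eta_y=\Big|1-\frac{2b}k\Big|+\frac{y^2}{k^2},\qquad Z_y=1+\eta_y\sqrt{L_y}+\eta_y^3L_y,\qquad \Xi_y=\sqrt{L_y/Z_y}.\tag{4}$$

Since $\eta_y<2$, we have $1\lesssim\Xi_y\le\min\{L_y^{1/2},\eta_y^{-3/2}\}$.

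### 2.1 Sharp finite-task limits

**Theorem 1** (Minimax rate). *For all $M\ge1$ and $1\le b<k$,*

$$R\asymp W_\alpha\asymp M^{-1/2}+\Xi_d\,D_{d,k}.$$

By (3), $D_{d,k}$ may be replaced by the binomial tail $T_{d,k}$. The factor $\Xi_d$ is of order one unless $k/b$ is close to $2$ and $d/b$ is small.

**Theorem 2** (Sharp finite-task diameter). *Fix $\alpha\in(0,1/2)$. Along every sequence of triples $(M,b,k)$ with $k/b\to\infty$,*

$$W_\alpha=(1+o(1))\,D_{d,k},\qquad R=(1+o(1))\,\tfrac12D_{d,k}.$$

The errors in Theorem 2 are relative. It therefore covers both the transition $k\asymp d^2$ and the range where $D_{d,k}$ is exponentially small.

*Proof sketch.* By duality, it suffices to approximate $f$ by a polynomial whose unbiased estimator has a small second moment. We write that moment as an integral of the polynomial's squared modulus over the complex plane. At degree $n$, the integral concentrates near one ellipse, where its weight has size $\Gamma_b(n)$. Cauchy integrals over nearby ellipses show that degrees above $d$ cannot be afforded. Conversely, a Chebyshev truncation attains the rate once it is corrected, when necessary, to vanish at the two real points of the ellipse. The appendices give complete proofs.

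**Corollary 1** (Explicit rate). *If $k\ge(2+\epsilon)b$ and $\log M\le\min\{b,\sqrt k\}$, then, with constants depending only on $\epsilon>0$,*

$$R\asymp\frac{M^{-b/k}}{\sqrt{1+(b/k)\log M}}.$$

In this range, the upper bound in (1) is $6M^{-b/(64k)}$.

**Corollary 2** (A moving elbow). *Let $I(u)=(1+u)\log(1+u)+(1-u)\log(1-u)$. Suppose $b\to\infty$, $k/b\to r\in(1,\infty)$, and $b^{-1}\log M\to I(u)$ with $0<u\le1$. Then*

$$-b^{-1}\log R\to\min\{I(u)/2,\ rI(u/r)\}.$$

*Thus $R=M^{-1/2+o(1)}$ exactly when $r\le r_*(u)$, the unique solution of $rI(u/r)=I(u)/2$. One has $r_*(u)<2$, $r_*(0+)=2$, and $r_*(1)\approx1.562$.*

**An example.** Dewasurendra (2026) audits response banks at the scale $M=128$, $b=78$. There

$$\log\Gamma_{78}(19)\approx4.68<\log128<400/78\le\log\Gamma_{78}(20),$$

so $d=19$. The count law determines 78 moments, but the effective number in the sample is 19.

## 3 Honest Inference

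Every $q\in\mathcal P_b$ has unique Bernstein coefficients $a_0,\dots,a_b$, defined by $q(p)=\mathbb E_p a_S$ for $S\sim\mathrm{Binomial}(b,p)$. Put

$$V(q)=\max_{0\le p\le1}\mathbb E_p a_S^2,\qquad \Psi(\delta)=\inf_{q\in\mathcal P_b}\big\{\|f-q\|+\delta\sqrt{V(q)}\big\}.\tag{5}$$

The estimator $\hat\theta=1-M^{-1}\sum_i a_{S_i}$ has bias at most $\|f-q\|$ and variance at most $V(q)/M$. By Chebyshev's inequality,

$$\hat\theta\pm\big(\|f-q\|+\sqrt{V(q)/(\alpha M)}\big)$$

is an honest interval. The next statement adapts the duality argument of Polyanskiy and Wu (2019) so that it preserves the leading constant.

**Proposition 1** (Duality). *We have $R\le\Psi(M^{-1/2})$ and $W_\alpha\le2\Psi((\alpha M)^{-1/2})$. For a universal $C$ and $0<\epsilon<1$,*

$$R\ge(1-C\sqrt\epsilon)\,\Psi(\epsilon M^{-1/2}).$$

*If $\epsilon$ is small enough in terms of $\alpha$, then also $W_\alpha\ge2(1-2\epsilon)\Psi(\epsilon M^{-1/2})$.*

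The new work lies in evaluating $\Psi$.

### 3.1 Matching bounds for count scores

**Proposition 2** (Corrected truncation). *For each integer $0\le n\le b$, there is $q\in\mathcal P_b$ with*

$$\|f-q\|\lesssim T_{n,k},\qquad \sqrt{V(q)}\lesssim1+\Gamma_b(n)^{1/2}\,\Xi_nT_{n,k}.$$

*If $\eta_n\ge1/100$, one can take $q\in\mathcal P_n$.*

**Proposition 3** (The cost of high degrees). *Let $n$ be an integer with $4\sqrt b\le n\le b$. Let $q\in\mathcal P_b$ and $\sigma=\sqrt{V(q)/\Gamma_b(n)}$.*

*(a) We have $\inf_{r\in\mathcal P_{n-1}}\|q-r\|\lesssim\sigma$. Hence $E_{n-1,k}\le\|f-q\|+C\sigma$.*

*(b) If $n\le b/2$ and $\Gamma_b(n)\ge\Gamma_k(n)^2$, then*

$$\|f-q\|+\sigma\gtrsim\frac{\sqrt{b/k}}{\Gamma_k(n)\sqrt{Z_n}}.$$

The bias and variance bounds for $\hat\theta$ also hold for fixed heterogeneous tasks and their average pass@k. The minimax lower bounds also hold for adaptive policies that use at most $M$ tasks and $b$ attempts per task. As Zhang, Wen, and Chen (2026) observe, such a policy can be simulated from the counts.

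## 4 Related Work and Limitations

**Pass@k and binomial mixtures.** Dewasurendra (2026) and Singh and Singh (2026) analyze identification from a known count law. The closest finite-task result is (1), whose upper bound uses a Chebyshev truncation and a bound on its largest Bernstein coefficient. The degree scale $\sqrt{b\log M}$ already appears in Vinayak et al. (2019). Zhang and Amini (2026) and Lee and Kennedy (2026) use orthogonal polynomial expansions of the binomial kernel for other targets. Our analysis controls the second moment at the worst value of $p$, which is the quantity that enters (5).

**Species extrapolation and duality.** Orlitsky et al. (2016) established the logarithmic prediction horizon for unseen species. Polyanskiy and Wu (2019), building on Donoho and Liu (1991), used duality and complex analysis to find the rate in that problem up to logarithms. The exponent $b/k$ and the elbow at twice the observed sample are the analogues of their findings. The moving elbow comes from the finite number of attempts per task.

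**Classical tools.** Lemma 2 combines the Hoeffding (1948) decomposition with the integral norm familiar from spin coherent states (Perelomov, 1986). We also use de la Vallée Poussin means and Levitan's periodization by the Fejér kernel (see Achieser, 1956).

**Limitations.** The results concern the worst population and conditionally independent attempts. Favorable histograms can support shorter intervals. We do not optimize the constants in Theorem 1, and we do not determine the exact constant when $k/b$ stays bounded.

## 5 Conclusion

For distant forecasts, $M$ tasks with $b$ attempts each have the same worst-case value as exact knowledge of $d$ moments, with $d$ given by (2). The same number determines the minimax rate at every horizon beyond $b$.

## A Preliminary Proofs

### A.1 Binomial estimates

Write $\tilde q(w)=q(\sin^2(w/2))$. This identifies $\mathcal P_n$ with the real even trigonometric polynomials of degree at most $n$. In particular,

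$$\tilde f(w)=\sum_j c_je^{ijw},\qquad c_j=4^{-k}\binom{2k}{k+j},\qquad T_{n,k}=\sum_{|j|>n}c_j.$$

For $0\le y\le b$, and likewise with $k$ in place of $b$,

$$\log\Gamma_b(y)=\sum_{j\ge1}\frac{y^{2j}}{j(2j-1)b^{2j-1}}\in\Big[\frac{y^2}b,\frac{y^2\log4}b\Big],\qquad(\log\Gamma_b)'(y)=2\operatorname{artanh}\frac yb\ge\frac{2y}b.\tag{6}$$

Define $\beta_0(y)=2\operatorname{artanh}(y/k)$ and $\beta_1(y)=\operatorname{artanh}(y/b)\in[0,\infty]$. Direct calculation gives

$$\Gamma_b(y)=\sup_{\beta\ge0}\frac{e^{2y\beta}}{\cosh^{2b}\beta},\qquad \cosh^{2k}\frac{\beta_0(y)}2=\frac{e^{y\beta_0(y)}}{\Gamma_k(y)}.\tag{7}$$

The numbers $c_je^{j\beta}/\cosh^{2k}(\beta/2)$ form a shifted binomial law with mean $k\tanh(\beta/2)$ and variance $k/(2\cosh^2(\beta/2))$. This law is unimodal, and its largest mass is $\lesssim\cosh(\beta/2)/\sqrt k$.

For integers $0\le n\le0.7k$, Stirling's formula and the ratio $c_{j+1}/c_j=(k-j)/(k+j+1)$ give the standard estimates

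$$c_n\asymp\frac1{\sqrt k\,\Gamma_k(n)},\qquad T_{n,k}\asymp\frac1{\Gamma_k(n)(1+n/\sqrt k)},\tag{8}$$

$$c_{n-j}\le c_ne^{j\beta_0(n)}\quad(j\ge0),\qquad c_{n-j}\gtrsim c_ne^{j\beta_0(n)}\quad(0\le j\le\min\{n,\sqrt k\}).\tag{9}$$

Finally, set

$$A(y)=\Gamma_b(y)^{1/2}/\Gamma_k(y),\qquad \gamma(y)=\min\{1,\beta_1(y)-\beta_0(y)\}.$$

**Lemma 1** (Amplification). *On $[0,b]$, the function $A$ starts at $1$, decreases on a possibly empty interval, and then increases. If $y>0$ and $A(y)\ge1$, then $b\le0.7k$ and $\gamma(y)\asymp\eta_y\,y/b$.*

*Proof.* We have $(\log A)'=\beta_1-\beta_0$ and

$$\tanh(\beta_1-\beta_0)=\frac{y\,(y^2+k^2-2bk)}{b(k^2+y^2)(1-\tanh\beta_0\tanh\beta_1)}.$$

This proves the first claim. If $A(y)\ge1$, then (6) gives $y^2/k\le(\log2)y^2/b$, so $b\le0.7k$. The denominator above is then $\asymp bk^2$ throughout $[0,b]$. Since $\min\{1,x\}\asymp\tanh x$ for $x\ge0$, the last claim follows when $k\ge2b$.

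If $k<2b$, put $y_0=\sqrt{2bk-k^2}$. The hypothesis forces $y=(1+\epsilon)y_0$ with $\epsilon>0$. Integration gives $-\log A(y_0)\gtrsim y_0^4/(bk^2)$. If $\epsilon$ is below a small universal constant, it also gives

$$\log A(y)-\log A(y_0)\lesssim\epsilon^2y_0^4/(bk^2).$$

Therefore $\epsilon\gtrsim1$, and $y^2-y_0^2\asymp y^2+y_0^2=k^2\eta_y$. □

### A.2 Second moments on the sphere

For $0<t<\pi$ and $\beta>0$, define $\ell\in(0,\pi/2)$ and $\psi\in(0,\pi)$ by

$$\sin\ell=\tanh\beta,\qquad \cos\psi=\cos t\cos\ell.$$

Thus $\cos\ell=1/\cosh\beta$ and $d\ell=\cos\ell\,d\beta$. On a sphere with longitude $t$ and latitude $\ell$, the angle $\psi$ is the distance from $(0,0)$. We will use

$$\partial_t\psi=\frac{\sin t\cos\ell}{\sin\psi},\qquad\partial_\ell\psi=\frac{\cos t\sin\ell}{\sin\psi},\qquad \max\{\sin^2t,\sin^2\ell\}\le\sin^2\psi\le\sin^2t+\sin^2\ell.$$

For $q\in\mathcal P_b$ and a region $\Omega$, put

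$$d\mu_q=\frac{|\tilde q(t+i\beta)|^2}{\cosh^{2b}\beta}\cos\ell\,dt\,d\ell,\qquad J_q(\Omega)=b\sup_{0<\phi<\pi}\int_\Omega\frac{d\mu_q}{1+b(\psi-\phi)^2}.$$

**Lemma 2** (Second-moment formula). *For $p=\sin^2(\phi/2)$ with $0<\phi<\pi$,*

$$\mathbb E_pa_S^2=\frac{2(b+1)}\pi\int K\,d\mu_q,\qquad K=\frac{\sin^2\psi}{\sin^2\phi}\Big(1+\frac{(\cos\psi-\cos\phi)^2}{\sin^2\phi}\Big)^{-b-2}.\tag{10}$$

*Consequently $V(q)\lesssim J_q(\beta>0)$. Moreover, suppose that on $\Omega$ we have $\sin\ell\ge2b^{-1/2}$ and $\psi$ stays in an interval of length $\rho$. Then*

$$\sqrt b\,\mu_q(\Omega)\lesssim(\rho+b^{-1/2})V(q).\tag{11}$$

*Proof.* Let $Y_1,\dots,Y_b$ be the standardized Bernoulli($p$) outcomes, and let $\hat a_j=\mathbb E_p[a_SY_1\cdots Y_j]$. For $z=p+\sqrt{p(1-p)}\,\zeta$, a change of measure gives the polynomial identity

$$q(z)=\mathbb E_p\Big[a_S\prod_i(1+\zeta Y_i)\Big]=\sum_j\binom bj\hat a_j\zeta^j.$$

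Parseval's identity gives $\mathbb E_pa_S^2=\sum_j\binom bj\hat a_j^2$. Under the planar density $\frac{b+1}\pi(1+|\zeta|^2)^{-b-2}$, the monomials $\zeta^j$, $j\le b$, are orthogonal with squared norms $1/\binom bj$. Hence $\mathbb E_pa_S^2$ is the integral of $|q(z)|^2$ against this density.

The two half-planes contribute equally. Parametrize the upper one by $z=\sin^2((t+i\beta)/2)$. Then

$$1+|\zeta|^2=\frac{|z|^2}p+\frac{|1-z|^2}{1-p}=\cosh^2\beta\,\Big(1+\frac{(\cos\psi-\cos\phi)^2}{\sin^2\phi}\Big).$$

The area element in $\zeta$ is $\cosh^2\beta\,\sin^2\psi\,\sin^{-2}\phi\,dt\,d\beta$. This proves (10).

For $p<1/(2b)$, each binomial probability is at most twice its value at $1/(2b)$, and the same holds symmetrically near $1$. To bound $V$, we may therefore assume $\sin\phi\ge b^{-1/2}$. With $x=|\psi-\phi|$, we then have

$$\frac{\sin\psi}{\sin\phi}\le1+\sqrt b\,x,\qquad |\cos\psi-\cos\phi|=2\sin\frac{\psi+\phi}2\sin\frac x2\ge\frac{x\sin\phi}\pi.$$

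Bernoulli's inequality gives $(1+x^2/\pi^2)^{b+2}\gtrsim(1+bx^2)^2$. Hence $K\lesssim(1+bx^2)^{-1}$, which is the upper bound on $V$.

For (11), note that $\sin\psi\ge2b^{-1/2}$ and $x\le b^{-1/2}$ imply $K\ge\frac49(1+9/b)^{-b-2}\gtrsim1$. Integrate (10) over all $\phi$ within $b^{-1/2}$ of the range of $\psi$ on $\Omega$. □

We also need to locate the weight carried by degree $n$. Let $\ell_1=\arcsin(n/b)\asymp n/b$, the latitude corresponding to $\beta_1(n)$. The function

$$e^{2n\beta}/\cosh^{2b}\beta=(1+\sin\ell)^{b+n}(1-\sin\ell)^{b-n}$$

has a critical point at $\ell_1$, with value $\Gamma_b(n)$. The second derivative of its logarithm is $-\frac{b+n}{1+\sin\ell}-\frac{b-n}{1-\sin\ell}$. This is always at most $-b$, and it is at least $-3b$ on $[0,\ell_1]$. Therefore

$$\Gamma_b(n)e^{-3b(\ell-\ell_1)^2/2}\,\mathbf 1\{\ell\le\ell_1\}\le\frac{e^{2n\beta}}{\cosh^{2b}\beta}\le\Gamma_b(n)e^{-b(\ell-\ell_1)^2/2}.\tag{12}$$

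### A.3 Duality

*Proof of Proposition 1.* The upper bounds were shown in Section 3. For the lower bounds, set $\delta=\epsilon M^{-1/2}$ and consider

$$\int(f-q)\,d\nu+\delta\,(\mathbb E_Ga_S^2)^{1/2},$$

where $\nu$ is a signed measure of total variation norm at most one and $G$ is a probability law. This expression is convex in $q$. It is concave and weakly continuous in $(\nu,G)$, which ranges over a compact convex set. The minimax theorem of Fan (1953) therefore gives a pair $(\nu,G)$ for which the infimum over $q$ equals $\Psi(\delta)$. By homogeneity in $q$,

$$\int f\,d\nu=\Psi(\delta),\qquad \Big|\int q\,d\nu\Big|\le\delta(\mathbb E_Ga_S^2)^{1/2}\quad\text{for all }q\in\mathcal P_b.$$

Taking $q=1$ shows that the total mass of $\nu$ is at most $\delta$ in absolute value. Subtract that mass at $p=1$ to obtain $\nu'$ of mass zero and norm at most $1+\epsilon$. Since $f(1)=0$, we still have $\int f\,d\nu'=\Psi(\delta)$. If $G'$ is the average of $G$ and the point mass at $1$, then $|\int q\,d\nu'|\le2\delta(\mathbb E_{G'}a_S^2)^{1/2}$.

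With $\kappa=2(1-\epsilon)/(1+\epsilon)$, define probability laws

$$F_\pm=\kappa\nu'_\pm+(1-\kappa\|\nu'\|/2)\,G'.$$

Their targets differ by $\kappa\Psi(\delta)$, and both dominate $\epsilon G'$. Thus, for every score $a$,

$$|\mathbb E_{F_+}a_S-\mathbb E_{F_-}a_S|\le4\delta\epsilon^{-1/2}(\mathbb E_{F_-}a_S^2)^{1/2}.$$

The $\chi^2$ divergence of their count laws is therefore at most $16\epsilon/M$. Their $M$-task laws are within total variation distance $v=\frac12\sqrt{e^{16\epsilon}-1}\lesssim\sqrt\epsilon$.

Le Cam's two-point bound gives $R\ge(1-v)\kappa\Psi(\delta)/2$. An honest interval contains both targets with $F_-$-probability at least $1-2\alpha-v$. When this is positive, $W_\alpha\ge\kappa\Psi(\delta)$. Finally, $\kappa\ge2(1-2\epsilon)$. □

## B Count-Score Constructions

### B.1 Two zeros control the second moment

**Lemma 3** (Cancellation). *Let $n$ be an integer with $\sqrt b\le n\le b$, and let $\beta_1=\beta_1(n)$. Take $0<\gamma\le\min\{1,\beta_1\}$ and $0\le\beta_*\le\beta_1-\gamma/2$. Suppose $q\in\mathcal P_n$ satisfies $|\tilde q(t+i\beta)|\le Be^{n\beta}$ for all real $t$ and $\beta\ge\beta_*$. If $n<b$, suppose also that $\tilde q(i\beta_1)=\tilde q(\pi+i\beta_1)=0$. Then*

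$$J_q(\beta\ge\beta_*)\lesssim B^2\,\Gamma_b(n)\,\frac n{b\gamma}.$$

*Proof.* Put $h=\min\{1,|\beta-\beta_1|\}$. Apply Schwarz's lemma to $e^{inw}\tilde q(w)$ in the discs of radius $\gamma/2$ around the two zeros. Together with the assumed bound, this gives

$$|\tilde q(t+i\beta)|^2\lesssim B^2e^{2n\beta}\min\{1,\max(\sin t,h)/\gamma\}.$$

The inequality is trivial for $n=b$, where $h=1$. We combine it with (12) in two regions.

Where $\sin t\ge h$, change variables from $t$ to $\psi$. Since $\sin\psi\le\sin t+\ell$,

$$\min\{1,\sin t/\gamma\}\cos\ell\,dt\le(1+\ell/\gamma)\,d\psi.$$

The contribution to $J_q/(B^2\Gamma_b(n))$ is thus at most a constant times

$$\sqrt b\int(1+\ell/\gamma)e^{-b(\ell-\ell_1)^2/2}\,d\ell\lesssim1+(\ell_1+b^{-1/2})/\gamma.$$

Where $\sin t<h$, the range of $t$ has measure at most $\pi h$. The function $\cosh$ changes by a factor at most $e$ over a unit distance, so $h\cos\ell\le e|\ell-\ell_1|$. Also $h\le\min\{1,\max(\beta,\beta_1)\}\lesssim\ell_1+|\ell-\ell_1|$. This region therefore contributes at most a constant times

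$$\frac b\gamma\int h^2\cos\ell\;e^{-b(\ell-\ell_1)^2/2}\,d\ell\lesssim(\ell_1+b^{-1/2})/\gamma.$$

Each of $\gamma$, $\ell_1$, and $b^{-1/2}$ is $\lesssim n/b$, which finishes the proof. □

### B.2 Corrected truncation

*Proof of Proposition 2.* We construct $q$ with $\|f-q\|\lesssim T_{n,k}$ and

$$V(q)\lesssim1+A(n)^2/Z_n.\tag{13}$$

This suffices if $A(n)\le1$. It also suffices if $A(n)>1$, because Lemma 1 and (8) then give $A(n)\lesssim\Gamma_b(n)^{1/2}T_{n,k}\sqrt{L_n}$. Below, $\beta_0,\beta_1,\gamma$ are evaluated at $n$ unless an argument is shown.

**Step 1: plain truncation.** Let $\tilde q_n(w)=\sum_{|j|\le n}c_je^{ijw}$, so that $\|f-q_n\|\le T_{n,k}$. With $\beta'=\min\{\beta,\beta_0\}$, define

$$U(\beta)=e^{n(\beta-\beta')}\cosh^{2k}(\beta'/2),\qquad u(\beta)=\log U(\beta)-b\log\cosh\beta.$$

For any $n'\le n$, the sequence $(c_je^{j\beta})_{|j|\le n'}$ is unimodal. Compare it with $e^{n(\beta-\beta')}c_je^{j\beta'}$. Its sum is at most $U(\beta)$, and its maximum is $\lesssim U(\beta)\sqrt{\cosh\beta/k}$. Summation by parts bounds $|\tilde q_{n'}(t+i\beta)|$ by $\pi/t$ times that maximum. Hence

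$$d\mu_{q_{n'}}\lesssim\frac{e^{2u(\beta)}}{1+bt^2}\,dt\,d\ell.$$

Uniformly in $\phi$, we also have

$$b\iint\frac{dt\,d\ell}{(1+bt^2)(1+b(\psi-\phi)^2)}\lesssim1.$$

Indeed, the bound is immediate on $t\ge\pi/4$. On $t\le\min\{\ell,\pi/4\}$ we have $\partial_\ell\psi\ge1/2$, so integrating in $\ell$ and then in $t$ gives two factors $O(b^{-1/2})$. On $\ell\le t\le\pi/4$, replace $1+bt^2$ by $1+b\ell^2$ and exchange the two variables. It follows that, for every $\beta_*\le\infty$,

$$J_{q_{n'}}(\beta\le\beta_*)\lesssim\sup_{\beta\le\beta_*}e^{2u(\beta)}.\tag{14}$$

By (7), $e^{u(\beta)}\le A(y)$ for $y=k\tanh(\beta'/2)\le n$. Lemmas 1 and 2 now give $V(q_n)\lesssim1+A(n)^2$.

Call $n$ *steep* if $A(n)>1$ and $b\gamma^2\ge C_0$, where $C_0$ is a large universal constant. If $n$ is not steep, then either $A(n)\le1$, or Lemma 1 gives $\eta_n^2L_n\lesssim1$ and hence $Z_n\lesssim1$. In both cases $q_n$ satisfies (13), and we are done.

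**Step 2: steep degrees.** Lemma 1 gives $n\gtrsim b\gamma\ge\sqrt{C_0b}$. For $C_0$ large, the even integer $m=2\lceil1/\gamma\rceil$ therefore satisfies $m\le\sqrt b\le n$. Moreover,

$$Z_n\asymp\sqrt b\,\gamma+b^2\gamma^3/n\lesssim b\gamma^2.\tag{15}$$

Set $\beta_*=\beta_0+\gamma/2$. We have $u(0)=0$ and

$$u'(\beta)=\min\{k\tanh(\beta/2),n\}-b\tanh\beta.$$

On $(0,\beta_0)$, this has the sign of the increasing function $k-2b/(1+\tanh^2(\beta/2))$. On $[\beta_0,\beta_1)$, it is positive. Thus $u\le\max\{0,u(\beta_*)\}$ on $[0,\beta_*]$.

On $(\beta_0,\beta_0+\gamma)$ we have $u'\ge0$ and $u''=-b/\cosh^2\beta\le-cb$, since $\beta_0\lesssim1$. Hence $u(\beta_*)\le\log A(n)-c'b\gamma^2$. By (14) and (15),

$$J_{q_{n'}}(\beta\le\beta_*)\lesssim1+A(n)^2/Z_n\qquad(n'\le n).\tag{16}$$

For $\beta\ge\beta_*$ and $j\le n$, (9) gives

$$c_je^{j\beta}\le c_ne^{n\beta}e^{-(n-j)\gamma/2}.\tag{17}$$

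We compare two candidates. The first is $q_n$. Parseval's identity and (17) give $\int_0^\pi|\tilde q_n(t+i\beta)|^2dt\lesssim c_n^2e^{2n\beta}/\gamma$. By (12) and (8),

$$J_{q_n}(\beta\ge\beta_*)\lesssim\sqrt b\,c_n^2\Gamma_b(n)/\gamma\lesssim\frac{A(n)^2}{\sqrt b\,\gamma}.\tag{18}$$

The second candidate has the two zeros required by Lemma 3. For $s\in\{0,1\}$, let $I_s$ be the integers in $(n-m,n]$ of parity $s$, and put

$$\tilde q^\circ(w)=\tilde q_n(w)-\sum_{s=0}^1\kappa_s\sum_{j\in I_s}2c_j\cos jw,\qquad \kappa_s=\frac{\sum_{|j|\le n,\ j\equiv s\ (2)}c_je^{j\beta_1}}{\sum_{j\in I_s}2c_j\cosh j\beta_1}.$$

If $n=b$, take $\kappa_s=0$ instead. For $n<b$, the even-frequency and odd-frequency parts both vanish at $i\beta_1$. So $\tilde q^\circ$ vanishes at $i\beta_1$ and at $\pi+i\beta_1$.

By (9), the numerator of $\kappa_s$ is at most

$$c_ne^{n\beta_1}\sum_{j\le n,\ j\equiv s\ (2)}e^{-(n-j)(\beta_1-\beta_0)},$$

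and the denominator is at least a constant times the part of this sum over $I_s$. That part is a fraction $1-e^{-m(\beta_1-\beta_0)}\ge1-e^{-2}$ of the whole. Therefore $0\le\kappa_s\lesssim1$, and $\|f-q^\circ\|\lesssim T_{n-m,k}$.

The polynomial $q^\circ$ is a linear combination, with bounded coefficients, of $q_n$, $q_{n-m}$, and their reflections under $p\mapsto1-p$. Reflection sends $(t,\psi)$ to $(\pi-t,\pi-\psi)$ and preserves $J$ on a range of $\beta$. Thus (16) holds for $q^\circ$ too. By (17), Lemma 3 applies with $B\lesssim c_n/\gamma$ and gives

$$J_{q^\circ}(\beta\ge\beta_*)\lesssim\frac{A(n)^2\,n}{b^2\gamma^3}.\tag{19}$$

By Lemma 2, (15), (16), (18), and (19), one of the two candidates satisfies (13). Both lie in $\mathcal P_n$ and have error $\lesssim T_{n-m,k}$.

**Step 3: removing the shift.** Suppose $n$ is steep and $\eta_n\ge1/100$. Then $m\beta_0\lesssim(b/n)(n/k)\le1$ and $m\le\sqrt k$. By (6) and (8), $T_{n-m,k}\asymp T_{n,k}$, as required.

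Suppose instead that $n$ is steep and $\eta_n<1/100$. Then $n<k/10<b/4$. For $n\le y\le2n$, we have $\beta_1(y)<1$, and Lemma 1 gives

$$(\log A)'(y)=\gamma(y)\asymp\gamma(n).$$

Choose a universal $C_1$ such that $m'=\lceil C_1/\gamma(n)\rceil$ is at least $2\lceil1/\gamma(y)\rceil$ throughout this range. The choice does not depend on $C_0$, so we may take $C_0$ large enough that $m'\le n$.

Apply Step 1 or Step 2 at degree $n+m'$. The resulting error is $\lesssim T_{n,k}$. Since $A(n+m')\lesssim A(n)$ and $Z_{n+m'}\ge Z_n$, the bound (13) holds as well. □

## C Lower Bounds

*Proof of Proposition 3.* Consider the window of latitudes

$$\mathcal N=[\ell_1-2b^{-1/2},\ \ell_1-b^{-1/2}].$$

On it, $\sin\ell\ge2b^{-1/2}$, $\beta\ge\ell\ge\ell_1/2$, and $\cos\ell\asymp\lambda:=\cos\ell_1+b^{-1/2}$. Define the even periodic function

$$g(t)=\sqrt b\int_{\mathcal N}|\tilde q(t+i\beta)|e^{-n\beta}\,d\ell.$$

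Let $X\subset[0,\pi]$ be an interval such that $\psi$ varies by at most $\rho$ on $X\times\mathcal N$. Cauchy–Schwarz, the lower bound in (12), and (11) give

$$\int_Xg^2\,dt\lesssim\sigma^2(\rho+b^{-1/2})/\lambda.$$

On the window, $|\partial_\ell\psi|\le1$ and $|\partial_t\psi|\lesssim\lambda\min\{1,t/\ell_1\}$. Also $b^{-1/2}/\lambda\lesssim\ell_1$, since $\lambda\asymp1$ when $n\le b/2$ and $\ell_1\asymp1$ otherwise. A second use of Cauchy–Schwarz yields

$$\int_Xg\,dt\lesssim\sigma\ell_1\quad\text{for every arc }X\text{ of length }\ell_1,\tag{20}$$

$$\int_{|t|\le\min\{x,\pi\}}g\,dt\lesssim\sigma\sqrt{xb^{-1/2}+x^3/\ell_1}\quad\text{for }x>0,\text{ if }n\le b/2.\tag{21}$$

**Part (a).** Let $m=\lceil1/\ell_1\rceil\le n$, and let $v_j=m^{-1}\sum_{s=0}^{m-1}\mathbf 1\{j\ge n-s\}$. Writing $\hat q_j$ for the Fourier coefficients of $\tilde q$, put $Y(x)=\sum_jv_j\hat q_je^{ijx}$. Then $\tilde q(x)-Y(x)-Y(-x)$ is real, even, and of degree at most $n-1$. It suffices to prove $|Y(x)|\lesssim\sigma$.

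For $\beta>0$ and $z=e^{i(x+t)-\beta}$,

$$Y(x)=\frac1{2\pi}\int_{-\pi}^\pi\tilde q(t+i\beta)\,\frac{z^{n+1-m}(1-z^m)}{m(1-z)^2}\,dt.$$

On the window, $(m-1)\beta\lesssim1$: either $m=1$, or $\ell_1<1$ and $\beta\le\beta_1(n)\lesssim\ell_1$. The fraction is therefore $\lesssim e^{-n\beta}\ell_1/(\ell_1+|x+t|)^2$ in modulus, with distance measured modulo $2\pi$. Average over $\ell\in\mathcal N$ and sum (20) over consecutive arcs to get

$$|Y(x)|\lesssim\int_{-\pi}^\pi\frac{\ell_1\,g(t)}{(\ell_1+|x+t|)^2}\,dt\lesssim\sigma.$$

**Part (b).** Here $A(n)\ge1$ and $\beta_1<1$, so Lemma 1 gives $\gamma=\beta_1-\beta_0\asymp\eta_n n/b$. Put $\tau=\gamma+b^{-1/2}$. Then

$$\tau\lesssim\ell_1,\qquad \tau b^{-1/2}+\tau^3/\ell_1\lesssim Z_n/b.\tag{22}$$

The function

$$\chi(w)=\frac{e^{inw}}{(1-e^{-\beta_1-\tau-iw})^2}=\sum_{j\ge0}(j+1)e^{-j(\beta_1+\tau)}e^{i(n-j)w}$$

is periodic and analytic for $\operatorname{Im}w<\beta_1+\tau$. For a polynomial $r$, define $\Lambda(r)=\frac1{2\pi}\int_{-\pi}^\pi\tilde r(t)\chi(t)\,dt$.

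All terms of the series for $\Lambda(f)$ are nonnegative. Keep those with $j\le1/\tau\le\sqrt b$ and use (9):

$$\Lambda(f)\gtrsim c_n\sum_{j\le1/\tau}(j+1)e^{-2j\tau}\gtrsim c_n/\tau^2.$$

Next, the mean of $|\chi|$ over a real period is $(1-e^{-2(\beta_1+\tau)})^{-1}$. Hence $|\Lambda(f-q)|\lesssim\|f-q\|/\ell_1$.

To bound $\Lambda(q)$, shift the contour to height $\beta$ and average over the window. There $|\chi(t+i\beta)|\lesssim e^{-n\beta}(\tau+|t|)^{-2}$. Applying (21) with $x=2^j\tau$, $j\ge0$, and then (22), we obtain

$$|\Lambda(q)|\lesssim\int_{-\pi}^\pi\frac{g(t)\,dt}{(\tau+|t|)^2}\lesssim\frac\sigma{\tau^2}\sqrt{Z_n/b}\,\sum_{j\ge0}2^{-j/2}.$$

By (22), $\tau^2/\ell_1\lesssim\sqrt{\tau^3/\ell_1}\lesssim\sqrt{Z_n/b}$. The three bounds combine to give

$$c_n\lesssim\sqrt{Z_n/b}\,\big(\|f-q\|+\sigma\big).$$

The claim follows from (8). □

## D Proofs of the Main Results

### D.1 Minimax rate

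*Proof of Theorem 1.* For $0<\epsilon\le1$, we have $\epsilon\Psi(\delta)\le\Psi(\epsilon\delta)\le\Psi(\delta)$. Proposition 1 therefore gives $R\asymp W_\alpha\asymp\Psi_M:=\Psi(M^{-1/2})$. The upper bound follows from Proposition 2 with $n=d$, together with (3), $\Gamma_b(d)\le M$, and $\Xi_d\gtrsim1$.

For the lower bound, $V(q)\ge q(0)^2$ and $f(0)=1$ imply $\Psi_M\ge M^{-1/2}$. It remains to show that $\Psi_M\gtrsim\Xi_dE_{d,k}$.

If $d=b$, then $\eta_d\ge1/4$, so $\Xi_d\lesssim1$, and $\Psi_M\ge E_{b,k}$ suffices. Otherwise put $n=d+1$, so that $M<\Gamma_b(n)$. There are three cases.

1. If $n<4\sqrt b$, then $M\le4^{16}$ and $L_d\le17$. The bound $\Psi_M\ge M^{-1/2}$ suffices.
2. If $n\ge4\sqrt b$ and $\eta_d\ge1/100$, then $\Xi_d\lesssim1$, and Proposition 3(a) gives $E_{d,k}\lesssim\Psi_M$.
3. If $n\ge4\sqrt b$ and $\eta_d<1/100$, then $k\asymp b$ and $n\le2d<b/2$. By (3), (6), and (8),
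$$\Xi_dE_{d,k}\asymp\frac1{\Gamma_k(n)\sqrt{Z_n}}.$$
When $A(n)<1$, the right side is at most $\Gamma_b(n)^{-1/2}<M^{-1/2}$. When $A(n)\ge1$, Proposition 3(b) bounds it by $C\Psi_M$. □

### D.2 Stability in the degree

The sharp constant requires that a small change of degree have a small relative effect on $E_{n,k}$.

**Lemma 4** (Stability). *For integers $1\le n\le N\le2n$ with $N<k$,*

$$E_{n,k}\le E_{N,k}+(T_{n,k}-T_{N+1,k})+12(1-n/N)\,T_{n,k}.$$

*Proof.* Put $\rho=n/N$, $\Delta(x)=(1-|x|)_+$, and $\varphi(t)=(\sin(t/2)/(t/2))^2$. Define

$$(\mathcal Sg)(t)=\sum_{s\in\mathbb Z}\varphi(t+2\pi s)\,g(\rho(t+2\pi s)).$$

The weights are nonnegative and sum to one. Thus $\mathcal S$ is a contraction in the uniform norm, and it preserves real even functions. Since $\varphi$ is the Fourier transform of $\Delta$, the operator sends $e^{ijt}$ to $\sum_{\xi\in\mathbb Z}\Delta(\xi-\rho j)e^{i\xi t}$. In particular, it maps degree at most $N$ to degree at most $n$. Applying it to the best degree-$N$ approximation gives

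$$E_{n,k}\le E_{N,k}+\sum_{|\xi|>n}|c_\xi-c'_\xi|,\qquad c'_\xi=\sum_jc_j\Delta(\xi-\rho j).$$

For $\xi>n$, only indices $j\ge\xi$ contribute, and they satisfy $c_j\le c_\xi$. Choose $j_0$ so that $x=\xi-\rho j_0$ has $|x|\le1/2$. Since $\rho\ge1/2$ and $\Delta$ is 1-Lipschitz,

$$\sum_j\Delta(\xi-\rho j)=\sum_{|s|\le2}\Delta(x-\rho s)\le\sum_{|s|\le2}\Delta(x-s)+6(1-\rho)=1+6(1-\rho).$$

Hence $(c'_\xi-c_\xi)_+\le6(1-\rho)c_\xi$, and the same holds for $\xi<-n$ by symmetry. Also, $|j|\ge N+2$ implies $\rho|j|\ge n+1$, so $\sum_{|\xi|>n}c'_\xi\ge T_{N+1,k}$. Now sum the identity $|c-c'|=c-c'+2(c'-c)_+$. □

### D.3 Sharp finite-task diameter

*Proof of Theorem 2.* Put

$$m=\Big\lceil\frac{(k/b)^{1/4}\,b}{d+\sqrt b}\Big\rceil,\qquad N=d+m.$$

Then $m\to\infty$, $m=o(\sqrt k)$, and $m(2d+m)/b\to\infty$. In particular, $N\ge4\sqrt b$ eventually.

Fix $\epsilon>0$. We claim that eventually $\Psi(\epsilon M^{-1/2})\ge E_{N,k}$. If $N\ge b$, this follows from $\Psi\ge E_{b,k}$. If $N<b$, then (6) gives

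$$\frac{\Gamma_b(N+1)}M\ge\frac{\Gamma_b(N+1)}{\Gamma_b(d+1)}\ge e^{m(2d+m)/b}\to\infty,$$

and the claim follows from Proposition 3(a) with $n=N+1$. Since $\epsilon$ is arbitrary, Proposition 1 gives

$$\min\{R,W_\alpha/2\}\ge(1-o(1))E_{N,k}.\tag{23}$$

By passing to subsequences, it suffices to treat the following two cases.

**Case 1: $d/\sqrt k\to0$.** Then $N/\sqrt k\to0$. The best degree-$N$ approximation to $f$ has norm at most $3/2$. Bernstein's derivative inequality for trigonometric polynomials gives

$$1-\cos^{2k}(t/2)\le2E_{N,k}+\tfrac32Nt.$$

Taking $t=(N\sqrt k)^{-1/2}$ shows that $E_{N,k}\ge1/2-o(1)$. Since $E_{N,k}\le E_{d,k}\le1/2$, $R\le1/2$, and $W_\alpha\le1$, the result follows from (23).

**Case 2: $d/\sqrt k$ is bounded away from zero.** Now $m/d\to0$, $m(d+\sqrt k)/k\to0$, and $md/b\to\infty$. Put $n=d-2m$ and $n'=d-m$. By (8),

$$T_{n,k}-T_{N+1,k}\le2(3m+1)c_n=o(T_{n,k}).$$

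Lemma 4 and (3) imply $E_{n,k}\sim E_{N,k}\sim E:=E_{d,k}$. With (23), this proves the lower bounds.

For the upper bounds, note that eventually $\eta_n\ge1/2$. Proposition 2 supplies $q^\circ\in\mathcal P_n$ with

$$\|f-q^\circ\|\lesssim E,\qquad\sqrt{V(q^\circ)}\lesssim1+\Gamma_b(n)^{1/2}E.$$

Let $q^*$ be the best degree-$n$ approximation to $f$, and put $r=q^*-q^\circ$. Then $\|r\|\lesssim E$. By the maximum principle, $|\tilde r(t+i\beta)|\le\|r\|e^{n\beta}$ for $\beta\ge0$.

Let $\beta_1=\beta_1(n')$, which is finite and at least $n'/b$. Choose

$$\tilde s(w)=\kappa_0\cos n'w+\kappa_1\cos(n'-1)w$$

to agree with $\tilde r$ at $i\beta_1$ and $\pi+i\beta_1$. Adding and subtracting these two equations gives

$$\|s\|\le4\|r\|e^{-(m-1)\beta_1}=o(E).$$

Apply Lemma 3 to $r-s$ at degree $n'$, with $\beta_*=0$, $\gamma=\min\{1,\beta_1\}\ge n'/b$, and $B=\|r-s\|$. The growth hypothesis again holds by the maximum principle. With Lemma 2, we obtain $V(r-s)\lesssim\Gamma_b(n')E^2$.

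Finally, take $q=q^*-s=q^\circ+(r-s)$. Its error is at most $(1+o(1))E$. Since $\sqrt V$ is a norm and $M\ge\Gamma_b(d)$,

$$\sqrt{V(q)/M}\lesssim e^{-d^2/(2b)}+E\sqrt{\Gamma_b(n')/\Gamma_b(d)}.$$

The second term is $o(E)$ by (6), because $md/b\to\infty$. The first is $o(E)$ because $E\gtrsim e^{-3d^2/k}$ by (3), (6), and (8), while $d^2/b\to\infty$ and $k/b\to\infty$. The upper bounds in Proposition 1 finish the proof. □

### D.4 Explicit rates

*Proof of Corollary 1.* Since $M<4^b$, there is $y\in[d,d+1)$ with $\Gamma_b(y)=M$. By (6), $y^2/b\asymp\log M$ and

$$\log\Gamma_k(y)=\frac bk\log M+O\Big(\frac{\log^2M}k\Big)=\frac bk\log M+O(1).$$

Replacing $y$ by $d$ changes $\Gamma_k(y)$ and $1+y/\sqrt k$ by bounded factors. So (8) shows that $T_{d,k}$ has the stated order. The condition $k\ge(2+\epsilon)b$ makes $\Xi_d$ bounded and makes this order dominate $M^{-1/2}$, with constants depending on $\epsilon$. Apply Theorem 1. □

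*Proof of Corollary 2.* Since $\log\Gamma_b(y)=bI(y/b)$, we have $d/b\to u$. Stirling's formula gives $\log T_{d,k}=-kI(d/k)+O(\log k)$, and $\log\Xi_d=O(\log b)$. Theorem 1 gives the limit.

By the series in (6), $r\mapsto rI(u/r)$ decreases strictly from $I(u)$ to $0$ on $[1,\infty)$. The same series gives $2I(u/2)<I(u)/2$, and $rI(u/r)/I(u)\to1/r$ as $u\to0$. At $u=1$, the defining equation is $rI(1/r)=\log2$, whose root is approximately $1.562$. □
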